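\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\E}{{\mathbb E}\,}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\tE}{\widetilde{\mathcal{E}}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\Max}{\mathfrak{Max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

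\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Non-stationary equidistribution]{Non-stationary equidistribution for conservative diffeomorphisms that expand on average in all dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider random volume preserving $C^1$ diffeomorphisms of a closed connected manifold, taken from a compact set. We assume that, conditionally on the past, they uniformly expand on average every proper tangent subspace. The maps need not be independent or identically distributed. We prove that the images of any non-atomic measure under their compositions converge to the volume in probability, and almost surely at an exponential rate if the measure satisfies a Frostman bound. For independent maps, the law of the image of a point converges to the volume if and only if the weight of its largest atom tends to zero. The proof rests on a heat flow computation, and uses neither sum-product estimates nor the exponential drift.
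\end{abstract}

\maketitle

\section{Introduction}

Furstenberg's work on random matrix products~\cite{Fu} led to two kinds of results. The first describes how fast the products grow. The second says that when expanding random maps preserve a volume, their orbits spread according to that volume, unless they are trapped for an evident reason. The model statement of the second kind is the following.

\begin{theorem*}[Bourgain--Furman--Lindenstrauss--Mozes \cite{BFLM}]
Let $\mu$ be a finitely supported probability measure on $\SL(d,\Z)$ whose support generates a Zariski dense subgroup of $\SL(d,\R)$. Then for every irrational point $x\in\T^d$ the measures $\mu^{*n}*\delta_x$ converge to the Haar measure.
\end{theorem*}

Its proof uses Bourgain's discretized sum-product and projection theorems~\cite{Bo}, an approach that B\'enard and He~\cite{BH} extended to homogeneous spaces. Another method, the exponential drift, was introduced by Benoist and Quint~\cite{BQ} to classify stationary measures. It was carried over to diffeomorphisms of surfaces by Brown and Rodriguez Hertz~\cite{BRH}, and to higher dimensions by Brown, Eskin, Filip and Rodriguez Hertz~\cite{BEFRH1,BEFRH2}. All these works treat independent identically distributed maps.

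Gorodetski and Kleptsyn~\cite{GK} showed that results of the first kind do not need stationarity. In their theory the law of the matrix may change arbitrarily from step to step, and invariant objects are replaced by objects \emph{with a deterministic image}. This has led to non-stationary versions of Anderson localization~\cite{GK3} and of the central limit theorem~\cite{GKM}, and to ergodic theorems for contracting~\cite{GK2} and isometric~\cite{Mo} dynamics. One of the tools of~\cite{GK} is the Atoms Dissolving Theorem: if no finite set has a deterministic image, then the largest atom of the law of a random image tends to zero.

Here we prove a non-stationary result of the second kind. For conservative dynamics that expands on average in all dimensions, the dissolving of atoms already forces equidistribution. We obtain this from a quantitative theorem which, to our knowledge, is new for i.i.d.\ maps as well.

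\subsection{Non-stationary equidistribution}

Let $M$ be a closed connected Riemannian manifold of dimension $d\ge2$, scaled so that its volume $m$ is a probability measure. Let $\mG$ be a compact subset of $\Diff^1(M)$, and let $f_1,f_2,\dots$ be random elements of $\mG$, adapted to a filtration $(\mF_n)_{n\ge0}$. Set
\[
F_n=f_n\circ\dots\circ f_1.
\]
We call a subspace $W$ of a $d$-dimensional Euclidean space \emph{proper} if $0<\dim W<d$. We write $\Jac(A|W)$ for the factor by which a linear map $A$ multiplies volumes in~$W$. Let $\mW$ be the Wasserstein distance between probability measures, defined by testing against $1$-Lipschitz functions. We measure the concentration of $\nu$ at the scale $r$ by
\[
\beta(\nu,r)=(\nu\times\nu)\{(x,y):\dist(x,y)\le r\}.
\]

\begin{theorem}[Equidistribution]\label{t:main}
Suppose that the following conditions are satisfied:
\begin{itemize}
\item \textbf{(volume condition)} Every $f\in\mG$ preserves $m$.
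\item \textbf{(expansion condition)} There are $N\ge1$ and $\lambda_0>0$ such that for every $n\ge0$, every $x\in M$ and every proper subspace $W\subset T_xM$, almost surely
\begin{equation}\label{eq:UE}
\E\big(\log\Jac(D_x(f_{n+N}\circ\dots\circ f_{n+1})|W)\ \big|\ \mF_n\big)\ge\lambda_0.
\end{equation}
\end{itemize}
Then there are $C,c>0$, depending only on $M,\mG,N,\lambda_0$, such that for every probability measure $\nu$ on $M$ and every $n$,
\begin{equation}\label{eq:main}
\E\mW\big((F_n)_*\nu,\,m\big)\le C\,\beta(\nu,e^{-cn})^{c}.
\end{equation}
\end{theorem}

Thus $(F_n)_*\nu\to m$ in probability whenever $\nu$ has no atoms. If $\nu$ satisfies a Frostman bound $\nu(B(x,r))\le C'r^{\alpha}$ with some $\alpha>0$, then by the Borel--Cantelli lemma the convergence is almost sure and exponential. Note that \eqref{eq:main} concerns the random measure $(F_n)_*\nu$ itself, and not only its average.

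The estimate survives small errors, which need not preserve the volume and may be chosen with knowledge of the past.

\begin{theorem}[Dissipative perturbations]\label{t:pert}
Under the assumptions of Theorem~\ref{t:main}, there are $C,c>0$ and a neighborhood $\mU$ of the identity in $\Diff^1(M)$ with the following property. Let $h_n\in\mU$ be $\mF_n$-measurable, and put $\widetilde F_n=(h_n\circ f_n)\circ\dots\circ(h_1\circ f_1)$. Then for all $\nu$ and $n$,
\[
\E\mW\big((\widetilde F_n)_*\nu,\,(\widetilde F_n)_*m\big)\le C\,\beta(\nu,e^{-cn})^{c}.
\]
\end{theorem}

\begin{remark}
For i.i.d.\ maps, \eqref{eq:UE} is the condition of uniform expansion in all dimensions from~\cite{BEFRH1}. It is $C^1$-open, and it holds for a weak-$*$ dense set of laws~\cite{ES}. If it holds for one law on $\mG$, then it holds, with a smaller $\lambda_0$, for independent maps whose laws vary arbitrarily in a small neighborhood of that law. Expansion of lines and hyperplanes alone is not enough for Theorem~\ref{t:main}; see Example~\ref{ex:diag}.
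\end{remark}

\begin{remark}
The closest earlier results concern the stationary case.
\begin{enumerate}
\item For a finitely supported law on $C^\infty$ diffeomorphisms satisfying our two conditions, it is proved in~\cite{BEFRH1} that stationary measures are invariant, and that the ergodic ones without zero Lyapunov exponents are finitely supported or absolutely continuous.
\item B\'enard and Zhang~\cite{BZ} prove rigidity and effective equidistribution near the conservative regime. Their work and~\cite{BEFRH2} allow zero exponents, but impose gap hypotheses on the derivative cocycle. We assume no gap. We do not claim that their hypotheses imply ours, and \cite{BEFRH1,BEFRH2} also treat non-compact manifolds, which we do not.
\item Random images of measures of positive dimension were shown to equidistribute for non-degenerate stochastic flows in~\cite{DKK}. DeWitt and Dolgopyat~\cite{DD1} proved exponential mixing, and exponential equidistribution of curves, for expanding on average tuples of conservative $C^2$ surface diffeomorphisms. For mixing and ergodicity in higher dimensions see~\cite{DD2,DDZ}.
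\end{enumerate}
\end{remark}

\subsection{Atoms are the only obstruction}

As in~\cite{GK}, let $\Max(\nu)$ be the largest weight of an atom of $\nu$. A nonempty finite set $Y$ \emph{has a deterministic image} under a law $\mu$ if $f(Y)$ is the same set for $\mu$-almost all~$f$.

\begin{theorem}\label{t:atoms}
Let the maps $f_n$ in Theorem~\ref{t:main} be independent, with laws $\mu_n$. Let $\nu$ be any probability measure on $M$, and put $\nu_n=\mu_n*\dots*\mu_1*\nu$.
\begin{itemize}
\item One has $\nu_n\to m$ if and only if $\Max(\nu_n)\to0$. Moreover,
\begin{equation}\label{eq:annealed}
\mW(\nu_{k+n},m)\le C\,\beta(\nu_k,e^{-cn})^c\qquad\text{for all } k,n\ge0.
\end{equation}
\item Let $\bK$ be a compact set of laws on $\mG$ such that \eqref{eq:UE} holds for every sequence from $\bK$, and no finite set has a deterministic image under any $\mu\in\bK$. Then $\nu_n\to m$, uniformly in $\nu$ and in $\mu_1,\mu_2,\dots\in\bK$.
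\end{itemize}
\end{theorem}

In the stationary case the atoms can survive only on a finite orbit. This gives convergence without averaging in time.

\begin{coro}\label{c:iid}
Let the maps $f_n$ in Theorem~\ref{t:main} be i.i.d., with law $\mu$. If $x$ lies in no finite set invariant under the support of $\mu$, then $\mu^{*n}*\delta_x\to m$. The uniform measure on a finite invariant set $Y$ is at distance at most $C|Y|^{-c}$ from~$m$.
\end{coro}

We also obtain a non-stationary version of the theorem quoted at the beginning. For a law $\mu$ on a group, let $G_\mu$ be the subgroup generated by the elements $g^{-1}g'$, with $g,g'$ in the support of~$\mu$.

\begin{coro}\label{c:hom}
Let $\bK$ be a compact set of laws carried by a compact subset of a group $G$, and let $\mu_1,\mu_2,\dots\in\bK$.
\begin{enumerate}
\item Suppose that $G=\SL(d,\Z)$ and that $G_\mu$ is Zariski dense in $\SL(d,\R)$ for all $\mu\in\bK$. Then $\mu_n*\dots*\mu_1*\delta_x$ converges to the Haar measure for every irrational $x\in\T^d$.
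\item Suppose that $G$ is a connected non-compact simple linear Lie group, that $\Gamma$ is a cocompact lattice, and that $G_\mu$ is dense in $G$ for all $\mu\in\bK$. Then $\mu_n*\dots*\mu_1*\delta_x$ converges to the Haar measure uniformly in $x\in G/\Gamma$.
\end{enumerate}
\end{coro}

\subsection{Contraction of the energy}

The main new ingredient is a statement on products of random matrices. For a finite measure $\nu$ on $\R^d$ or on $M$, and for $t\in(0,d)$ and $\eps\in(0,\frac12]$, put
\[
S(\nu,r)=\int\nu(B(x,r))^{\eps}\,d\nu(x),\qquad
\mE_t(\nu)=\int_0^\infty \frac{S(\nu,r)}{r^{\eps t}}\,\frac{dr}{r},
\]
where the balls are closed. This is a Wolff energy~\cite{HW}. Its finiteness means, roughly, that $\nu$ has dimension at least~$t$.

\begin{defi}
Fix $L,\lambda_0>0$. A random $d\times d$ matrix $A$ is \emph{admissible} if $|\det A|=1$ and $\|A^{\pm1}\|\le e^L$ almost surely, and $\E\log\Jac(A|W)\ge\lambda_0$ for every proper subspace $W\subset\R^d$.
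\end{defi}

\begin{theorem}[Energy Contraction]\label{t:energy}
Let $(A_n)$ be an adapted sequence of matrices such that each $A_{n+1}$ is admissible conditionally on $\mF_n$, and put $T_n=A_n\cdots A_1$. For every compact $I\subset(0,d)$ there are $\eps_0,c,C>0$, depending only on $d,L,\lambda_0,I$, such that for all $\eps\le\eps_0$, all $t\in I$ and all finite measures $\nu$ on~$\R^d$,
\[
\E\mE_t\big((T_n)_*\nu\big)\le Ce^{-c\eps^2n}\,\mE_t(\nu).
\]
\end{theorem}

Energies of small dimension $t$ are a standard tool in random dynamics; see \cite{BS,DKK} and, in the non-stationary setting,~\cite{GKM2}. The point of Theorem~\ref{t:energy} is that it covers the whole range $0<t<d$. It takes the place of the projection theorems in~\cite{BFLM,BH}.

\subsection{Sketch of the proof and structure of the paper}

The energy of $A_*\nu$ depends only on $A^TA$, so it is a function on the symmetric space of scalar products. In Section~\ref{s:geod} we replace balls by Gaussians and compute the second derivative of this function along geodesics. The answer is governed by the traceless Hessian of the logarithm of the smoothed measure. If this Hessian is not small, the energy is concave at order $\eps$ in the directions that do not commute with it. If it is small, the energy is concave at order $\eps^2$ in \emph{all} directions, with a coefficient proportional to $t(d-t)$. The computation is in the spirit of the heat flow monotonicity formulas of~\cite{BCT}.

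Concave functions decrease along martingales. In Section~\ref{s:contr} we show that $T_n^TT_n$ stays at a bounded distance from a process that is a martingale up to a small drift of our choice. This gives Theorem~\ref{t:energy}. The theorem is then needed only for one fixed $n$, and this is why it passes to $C^1$ maps.

Section~\ref{s:mix} establishes exponential mixing. In Section~\ref{s:equi} we prove Theorems~\ref{t:main} and~\ref{t:pert} by the three-stage scheme of~\cite{BH}: positive dimension, then dimension close to $d$, then mixing. Section~\ref{s:atoms} contains the proofs of Theorem~\ref{t:atoms} and of the corollaries. Two examples are given in Appendix~\ref{a:ex}. Several constants come from compactness arguments and are not explicit.

\section{Energy along geodesics}\label{s:geod}

In this section all constants depend only on $d$. Put
\[
q=1+\eps,\qquad p=\frac{d-t}{d}\in(0,1),\qquad \theta=\frac{\eps dp}{2}.
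\]
Let $g_\Sigma$ be the centered Gaussian density with covariance $\Sigma$, and define
\[
\tE(\nu)=\int_0^\infty\!\!\int_{\R^d}(\nu*g_{\tau\Id})^q\,dy\ \tau^{\theta-1}d\tau .
\]

\begin{lemma}\label{l:equiv}
For every finite measure $\nu$ on $\R^d$ one has $C^{-1}\mE_t(\nu)\le\tE(\nu)\le C\mE_t(\nu)$.
\end{lemma}
\begin{proof}
Tile $\R^d$ by cubes $K$ of diameter $r$. Both $S(\nu,r)$ and $r^{\eps d}\int(\nu*g_{r^2\Id})^q$ are comparable to $\sum_K\nu(K)^q$. For the lower bounds, keep only the interaction of each cube with itself. For the upper bounds, use the H\"older and Young inequalities in $\ell^q(\Z^d)$. Now substitute $\tau=r^2$.
\end{proof}

Let $\mP$ be the space of positive definite symmetric matrices of determinant one. We recall its standard geometry; see~\cite[Chapter~6]{Bh}. The geodesics through $P$ are the curves
\begin{equation}\label{eq:geod}
u\mapsto P^{1/2}e^{ua}P^{1/2},
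\end{equation}
where $a$ is symmetric and traceless. We identify $a$ with the initial velocity, whose length is the Hilbert--Schmidt norm $|a|$. We write $a=\log_PQ$ if $Q=P^{1/2}e^aP^{1/2}$. The maps $P\mapsto A^TPA$ with $|\det A|=1$ are isometries. The space $\mP$ is complete, simply connected and non-positively curved. Hence its balls are convex, $\log_P$ is $1$-Lipschitz, and the function $P\mapsto\frac12\dist(P,Q)^2$ has gradient $-\log_PQ$ and Hessian at least~$1$.

Fix a nonzero measure $\nu$ with a bounded compactly supported density. Its energy is finite, since $0<t<d$. As $\tE$ is invariant under orthogonal maps, we can define two functions on $\mP$ by
\[
w(A^TA)=\tE(A_*\nu),\qquad \psi=-\frac1\eps\log w.
\]

\begin{prop}\label{p:hess}
To every $P\in\mP$ one can associate a random traceless symmetric matrix $H_P$ with the following properties. Write $\av{\cdot}$ for the average over $H_P$, and use primes for derivatives at $u=0$ along the geodesic~\eqref{eq:geod}. Then $\av{|H_P|^2}\le C$, and for every $a$,
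\begin{gather}
|\psi'|\le C|a|,\qquad |\psi''|\le C|a|^2,\qquad |\psi'''|\le C|a|^3,\label{eq:bounds}\\
\psi''=\tfrac14\av{|H_Pa-aH_P|^2}+O(\eps|a|^2),\label{eq:first}\\
w''\le\frac{qd}{4}\,\eps^2\Big(-p(1-p)+C\eps+C\av{|H_P|^2}^{1/2}\Big)|a|^2\,w.\label{eq:second}
\end{gather}
\end{prop}

\begin{proof}
Replacing $\nu$ by $(P^{1/2})_*\nu$, we may assume that $P=\Id$. Choose $(y,\tau)$ at random, with density proportional to the integrand in $\tE(\nu)$. Let $H_P$ be the traceless part of $\tau\nabla^2\log(\nu*g_{\tau\Id})(y)$. This definition commutes with rotations, so we may also assume that $a=\diag(a_1,\dots,a_d)$.

For $\sigma\in\R^d$ and $\tau>0$ put
\[
\Sigma=\tau\diag(e^{\sigma_1},\dots,e^{\sigma_d}),\qquad \rho=\nu*g_\Sigma,\qquad
V(\sigma)=\iint\rho^q\,dy\,\tau^{\theta-1}d\tau.
\]
A linear change of variables gives $w(e^{ua})=V(-ua_1,\dots,-ua_d)$. Let $\ell=\log\rho$ and $D_i=(\tau e^{\sigma_i})^{1/2}\partial/\partial y_i$, and write $\ell_i=D_i\ell$, $\ell_{ij}=D_iD_j\ell$, and so on. Let $\av{\cdot}$ be the average with respect to $V^{-1}\rho^q\,dy\,\tau^{\theta-1}d\tau$. At $\sigma=0$ the matrix $H_P$ is the traceless part of~$(\ell_{ij})$.

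\emph{Step 1: moments.} For every polynomial $\Phi$ in $\ell_i,\ell_{ij},\dots$ we have
\begin{equation}\label{eq:moments}
\int|\Phi|\,\rho^q\,dy\le C_\Phi\int\rho^q\,dy.
\end{equation}
Indeed, $\Phi$ is a polynomial in the ratios $D^\alpha\rho/\rho$. We have $D^\alpha\rho=\nu*(\pi_\alpha g_\Sigma)$, where $\pi_\alpha$ is a fixed polynomial in $\Sigma^{-1/2}y$. By Jensen's inequality, for $k\ge1$,
\[
\Big|\frac{D^\alpha\rho}{\rho}\Big|^k\le\frac{\nu*(|\pi_\alpha|^kg_\Sigma)}{\rho}\le C_{\alpha,k}\frac{\nu*g_{2\Sigma}}{\rho}=C_{\alpha,k}\frac{\rho*g_\Sigma}{\rho}.
\]
Finally, $\int(\rho*g_\Sigma)\rho^\eps\le\|\rho*g_\Sigma\|_q\|\rho\|_q^\eps\le\int\rho^q$. This proves~\eqref{eq:moments}.

For fixed $\tau$ the function $\rho$ has Gaussian decay, and $\Phi$ has polynomial growth. Together with~\eqref{eq:moments}, this justifies the differentiations under the integral sign below. It also justifies the integration by parts $\av{D_i\Phi}=-q\av{\Phi\ell_i}$, which yields
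\begin{align}
\av{\ell_{ii}}&=-q\av{\ell_i^2},\notag\\
\av{\ell_i\ell_{ijj}}&=-\av{\ell_{ij}^2}-q\av{\ell_i\ell_j\ell_{ij}},\notag\\
\av{\ell_i^2\ell_{jj}}&=-2\av{\ell_i\ell_j\ell_{ij}}-q\av{\ell_i^2\ell_j^2},\notag\\
\av{\ell_{ii}\ell_{jj}}&=-\av{\ell_i\ell_{ijj}}-q\av{\ell_i^2\ell_{jj}}
=\av{\ell_{ij}^2}+3q\av{\ell_i\ell_j\ell_{ij}}+q^2\av{\ell_i^2\ell_j^2}.\label{eq:bochner}
\end{align}

\emph{Step 2: derivatives of $V$.} Write $\partial_j=\partial/\partial\sigma_j$. The heat equation reads $\partial_j\ell=\frac12(\ell_{jj}+\ell_j^2)$, and $\partial_jD_i=D_i\partial_j+\frac12\delta_{ij}D_i$. Put $J_i=\av{\ell_i^2}$. Then
\begin{equation}\label{eq:V1}
\partial_iV=\tfrac q2\av{\ell_{ii}+\ell_i^2}V=-\tfrac{q\eps}{2}J_iV.
\end{equation}
Differentiating once more and using the identities above, we find
\[
\frac{\partial_j(J_iV)}{V}=\delta_{ij}J_i+\av{\ell_i\ell_{ijj}+2\ell_i\ell_j\ell_{ij}}+\tfrac q2\av{\ell_i^2(\ell_{jj}+\ell_j^2)}=\delta_{ij}J_i-n_{ij},
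\]
where
\begin{equation}\label{eq:nij}
\begin{split}
n_{ij}&=\av{\ell_{ij}^2}+2\eps\av{\ell_i\ell_j\ell_{ij}}+\tfrac{q\eps}2\av{\ell_i^2\ell_j^2}\\
&=\av{(\ell_{ij}+\eps\ell_i\ell_j)^2}+\tfrac{\eps(1-\eps)}{2}\av{\ell_i^2\ell_j^2}.
\end{split}
\end{equation}
Thus $\partial_i\partial_jV=\frac{q\eps}2(n_{ij}-\delta_{ij}J_i)V$. Each third derivative is again $\eps V$ times the average of a polynomial with bounded coefficients. By~\eqref{eq:moments}, all derivatives of $V$ of orders $1,2,3$ are $O(\eps V)$. This gives~\eqref{eq:bounds}.

\emph{Step 3: scaling.} A change of the variable $\tau$ gives $V(\sigma+(s,\dots,s))=e^{-\theta s}V(\sigma)$. Hence $\sum_j\partial_jV=-\theta V$ and $\sum_j\partial_j\partial_iV=-\theta\,\partial_iV$, that is,
\begin{equation}\label{eq:scaling}
q\sum_iJ_i=dp,\qquad \sum_jn_{ij}=(1+\theta)J_i.
\end{equation}
The second identity turns $w''=\sum_{i,j}a_ia_j\partial_i\partial_jV$ into
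\begin{equation}\label{eq:w2}
\frac{w''}{w}=\frac{q\eps}{2}\Big(\theta\sum_ia_i^2J_i-\frac12\sum_{i,j}(a_i-a_j)^2n_{ij}\Big).
\end{equation}
Now $\psi''=-w''/(\eps w)+\eps(\psi')^2$, while $\theta=O(\eps)$ and $n_{ij}=\av{\ell_{ij}^2}+O(\eps)$. This gives~\eqref{eq:first}.

\emph{Step 4: the second order in $\eps$.} Write $(\ell_{ij})=h\,\Id+H_P$, and let $\approx$ denote equality up to $O(\eps+\av{|H_P|^2}^{1/2})$. We use \eqref{eq:moments} and the Cauchy--Schwarz inequality to discard the terms containing $H_P$. The second identity in~\eqref{eq:scaling} gives $J_i\approx\av{h^2}$ for every $i$. The first one then gives $J_i\approx\av{h^2}\approx p$. For $i\ne j$, formula~\eqref{eq:bochner} shows that
\[
\av{\ell_i^2\ell_j^2}\approx\av{\ell_{ii}\ell_{jj}}\approx\av{h^2}\approx p.
\]
In~\eqref{eq:w2} we now bound $n_{ij}$ from below by the last term in~\eqref{eq:nij}. Since $\tr a=0$, we have $\frac12\sum_{i,j}(a_i-a_j)^2=d|a|^2$. So the bracket in~\eqref{eq:w2} is at most
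\[
\frac{\eps d}{2}\Big(p^2-p+C\eps+C\av{|H_P|^2}^{1/2}\Big)|a|^2,
\]
which is~\eqref{eq:second}.
\end{proof}

\section{Contraction of the energy}\label{s:contr}

\subsection{Linear case: products of matrices}

Here we prove Theorem~\ref{t:energy}. Constants depend only on $d,L,\lambda_0$, unless $I$ is mentioned. Put $P_n=T_n^TT_n$.

We first replace $(P_n)$ by a nearby process with a prescribed small drift. The construction is a variant of the martingales defined by iterated barycenters~\cite{St}. The next lemma is analogous to the existence of a harmonic map at a bounded distance from a quasi-isometry~\cite{BHu}.

\begin{lemma}\label{l:shadow}
There is $R>0$ with the following property. Let $Q\in\mP$ and $P=T^TT\in\mP$ be deterministic. Let $A$ be admissible, put $P'=(AT)^T(AT)$, and let $Q'\in\mP$ be random. If
\[
\dist(P',Q')\le R\ \text{ almost surely},\qquad |\E\log_QQ'|\le\frac{\lambda_0}{2\sqrt d},
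\]
then $\dist(P,Q)\le R$.
\end{lemma}

\begin{proof}
After applying an isometry, and multiplying $A$ on the right by a fixed orthogonal matrix, we may assume that $Q=\Id$ and $T=e^{\kappa/2}$, with $\kappa=\diag(\kappa_1\ge\dots\ge\kappa_d)$. Write $Q'=e^a$, and suppose that $D:=|\kappa|=\dist(P,Q)>R\ge1$.

We have $|\kappa-a|\le\dist(P,Q')\le D+C$. Squaring and taking expectations gives $\E|a|^2\le CD$. Therefore
\begin{equation}\label{eq:smalla}
\Prob(|a|>D^{2/3})\le CD^{-1/3}.
\end{equation}
Let $X=Ae^{\kappa/2}e^{-a/2}$, and let $\kappa_1'\ge\dots\ge\kappa_d'$ be the logarithms of the eigenvalues of $X^TX$. Then $|\kappa'|=\dist(P',Q')<D$. For $1\le l<d$ put
\[
K_l=\kappa_1+\dots+\kappa_l,\qquad K_l'=\kappa_1'+\dots+\kappa_l'=2\log\|{\wedge^l}X\|,\qquad \gamma_l=\kappa_l-\kappa_{l+1}.
\]
Summation by parts gives
\begin{equation}\label{eq:abel}
\sum_l\gamma_l(K_l'-K_l)=\sum_i\kappa_i\kappa_i'-D^2<0.
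\end{equation}

We now estimate $K_l'$ from below. Let $\mathbf e=e_1\wedge\dots\wedge e_l$ and $Y=\wedge^le^{-a}$. Then
\[
(\wedge^le^{\kappa/2})Y\mathbf e=e^{K_l/2}\,(Y\mathbf e,\mathbf e)\,(\mathbf e+z),
\]
where $z\perp\mathbf e$ and $|z|\le e^{-\gamma_l/2}\|Y\|\,\|Y^{-1}\|\le\exp(-\gamma_l/2+2\sqrt d\,|a|)$. Testing $\wedge^lX$ on the vector $Y^{1/2}\mathbf e$, we obtain
\[
K_l'-K_l\ge\log(Y\mathbf e,\mathbf e)+2\log|(\wedge^lA)(\mathbf e+z)|.
\]
By Jensen's inequality, the first term is at least $((\log Y)\mathbf e,\mathbf e)=-(a_{11}+\dots+a_{ll})$. So its expectation is at least $-\lambda_0/2$. The second term is always at least $-2dL$. If $\gamma_l\ge D^{3/4}$, then by~\eqref{eq:smalla} $z$ tends to zero in probability as $D\to\infty$. In that case, for $R$ large, the expectation of the second term is at least $3\lambda_0/2$, because $A$ is admissible.

Since $\sum_l\gamma_l=\kappa_1-\kappa_d\ge D/\sqrt d$, we get
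\[
\E\sum_l\gamma_l(K_l'-K_l)\ge\frac{\lambda_0D}{\sqrt d}-CD^{3/4}.
\]
For $R$ large this contradicts~\eqref{eq:abel}.
\end{proof}

Let $\nu$, $w$, $\psi$ be as in Section~\ref{s:geod}. By~\eqref{eq:bounds} there is a constant $\zeta>0$ such that $\zeta|\nabla\psi|\le\lambda_0/(2\sqrt d)$ everywhere. Fix $n$ and put $Q_n=P_n$. For $j=n-1,\dots,0$ let $Q_j$ be the point of minimum of the function
\[
Q\mapsto\tfrac12\E\big(\dist(Q,Q_{j+1})^2\mid\mF_j\big)+\zeta\psi(Q).
\]
By~\eqref{eq:first} we have $\psi''\ge-C\eps|a|^2$. So for small $\eps$ this function is uniformly convex, and $Q_j$ is well defined and $\mF_j$-measurable. Put $a_j=\log_{Q_j}Q_{j+1}$. The gradient vanishes at the minimum, that is,
\begin{equation}\label{eq:drift}
\E(a_j\mid\mF_j)=\zeta\nabla\psi(Q_j).
\end{equation}
Lemma~\ref{l:shadow} and backward induction give
\begin{equation}\label{eq:close}
\dist(P_j,Q_j)\le R,\qquad |a_j|\le C\qquad\text{for all } j.
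\end{equation}

For a subspace $W$, let $b_W(P)$ be the logarithm of the determinant of the quadratic form $P$ restricted to $W$. This function is $\sqrt d$-Lipschitz, and $b_W(T^TT)=2\log\Jac(T|W)$. By admissibility, $b_W(P_j)$ increases on average by at least $2\lambda_0$ at each step. In view of~\eqref{eq:close}, we can fix a constant $k$ such that for all proper $W$ and $W'$ the function $b=b_W+b_{W'}$ satisfies
\begin{equation}\label{eq:growth}
\E(b(Q_{j+k})\mid\mF_j)\ge b(Q_j)+1,\qquad 0\le j\le n-k.
\end{equation}
This growth prevents the displacement from commuting with a given matrix.

\begin{lemma}\label{l:noncomm}
For every $D$ there is $c_D>0$ with the following property. Let $a$ be a random traceless symmetric matrix with $|a|\le D$, such that $\E(b_U(e^a)+b_{U^\perp}(e^a))\ge1$ for every proper $U$. Then $\E|Ha-aH|^2\ge c_D|H|^2$ for every traceless symmetric~$H$.
\end{lemma}
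\begin{proof}
The laws of such matrices form a compact set. So it is enough to exclude that some $H\ne0$ almost surely commutes with $a$. In that case an eigenspace $U$ of $H$ is proper, and both $U$ and $U^\perp$ are $a$-invariant. Then $b_U(e^a)+b_{U^\perp}(e^a)=\tr a=0$, a contradiction.
\end{proof}

\begin{lemma}\label{l:block}
There are $\eps_0,c_1>0$, depending also on $I$, such that for $\eps\le\eps_0$, $t\in I$ and $0\le j\le n-k$,
\[
\E(w(Q_{j+k})\mid\mF_j)\le(1-c_1\eps^2)\,w(Q_j).
\]
\end{lemma}

\begin{proof}
We condition on $\mF_j$ and renumber so that $j=0$. Multiplying $\nu$ by a constant, we may assume that $w(Q_0)=1$ and $\psi(Q_0)=0$. By~\eqref{eq:close}, the broken geodesic through $Q_0,\dots,Q_k$ lies in a ball $\mB$ of constant radius centered at $Q_0$. On this ball $\psi=O(1)$ and $w=1-\eps\psi+O(\eps^2)$. If $\E\psi(Q_k)\ge\eps^{1/2}$, the claim follows at once. So assume that
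\[
\E\psi(Q_k)<\eps^{1/2}.
\]
Below, $o(1)$ refers to $\eps\to0$ and is uniform in all the other data.

\emph{Step 1: $\psi$ is almost minimal along the path.} By Taylor's formula, \eqref{eq:first} and~\eqref{eq:drift},
\[
\E\psi(Q_{i+1})\ge\E\psi(Q_i)+\zeta\,\E|\nabla\psi(Q_i)|^2-C\eps .
\]
Hence $|\nabla\psi(Q_0)|\le C\eps^{1/4}$, and $\E\psi(Q_i)\le C\eps^{1/2}$ for $i\le k$. The first bound and \eqref{eq:first} give $\psi\ge-C\eps^{1/4}$ on $\mB$. By Markov's inequality, with probability $1-o(1)$ we have $\psi(Q_i)\le\eps^{1/8}$ for all $i\le k$. On this event, by~\eqref{eq:first} again, the whole broken geodesic lies in the deterministic set
\[
Z=\{P\in\mB:\ \psi(P)\le2\eps^{1/8}\}.
\]

\emph{Step 2: $H_P$ is small on $Z$.} Fix $P\in Z$ and put $a=\log_PQ_k$. Let $\varphi(u)$, $0\le u\le1$, be the value of $\psi$ along the geodesic~\eqref{eq:geod}. If $Q_k\in Z$, then $|\varphi|\le3\eps^{1/8}$, because $\varphi''\ge-C\eps$ and $\varphi\ge-C\eps^{1/4}$. Since $|\varphi'''|\le C$, taking $u=\eps^{1/24}$ we get
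\[
\varphi''(0)=\frac{\varphi(2u)-2\varphi(u)+\varphi(0)}{u^2}+O(u)=o(1).
\]
The event $Q_k\notin Z$ has probability $o(1)$, and $\varphi''(0)$ is bounded. So by~\eqref{eq:first},
\begin{equation}\label{eq:comm}
\E\av{|H_Pa-aH_P|^2}=o(1).
\end{equation}

Let $U$ be proper. Take $W=P^{-1/2}U$, $W'=P^{-1/2}U^\perp$ and $b=b_W+b_{W'}$. By Fischer's determinant inequality, for every $X\in\mP$,
\[
b(P^{1/2}XP^{1/2})-b(P)=b_U(X)+b_{U^\perp}(X)\ge\log\det X=0.
\]
In particular $b(Q_0)\ge b(P)$. Then \eqref{eq:growth} gives
\[
\E\big(b_U(e^a)+b_{U^\perp}(e^a)\big)=\E b(Q_k)-b(P)\ge1 .
\]
So Lemma~\ref{l:noncomm} applies to $a$. The law of $H_P$ does not depend on $a$, and \eqref{eq:comm} yields $\av{|H_P|^2}=o(1)$, uniformly in $P\in Z$.

\emph{Step 3: the gain.} By Step~2 and~\eqref{eq:second}, for small $\eps$ we have
\[
w''\le-\tfrac14p(1-p)\eps^2|a|^2
\]
at every point of $Z$ and in every direction $a$. Elsewhere in $\mB$ we have $w''\le C\eps^2|a|^2$. Apply Taylor's formula with integral remainder to each segment of the broken geodesic. By~\eqref{eq:drift}, the linear terms have expectations $-\eps\zeta\,\E(w|\nabla\psi|^2)(Q_i)\le0$. Therefore
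\[
\E w(Q_k)\le1-\tfrac18p(1-p)\,\eps^2\,\E\sum_{i<k}|a_i|^2+o(\eps^2).
\]
The function $b$ in~\eqref{eq:growth} is $2\sqrt d$-Lipschitz, so $\E\sum_{i<k}|a_i|\ge1/(2\sqrt d)$. Hence $\E\sum_{i<k}|a_i|^2\ge1/(4dk)$. Finally, $p(1-p)$ is bounded away from zero for $t\in I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:energy}]
Suppose first that $\nu$ has a bounded compactly supported density. By~\eqref{eq:bounds}, $w$ changes by a bounded factor over a bounded distance. So \eqref{eq:close} and Lemma~\ref{l:block} give
\[
\E\tE((T_n)_*\nu)=\E w(P_n)\le C(1-c_1\eps^2)^{\lfloor n/k\rfloor}\,\tE(\nu).
\]
Approximate a general $\nu$ by restricting it to large balls and convolving with mollifiers. These operations do not increase $\tE$, so the inequality passes to the limit by Fatou's lemma. It remains to apply Lemma~\ref{l:equiv}.
\end{proof}

\subsection{General case: diffeomorphisms}

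From now until the end of Section~\ref{s:equi}, the assumptions of Theorem~\ref{t:main} are in force. Grouping the maps into blocks, we may assume that $N=1$. Indeed, the last incomplete block has a bounded Lipschitz constant, so it only changes the constants. Let $e^L$ bound the Lipschitz constants of all $f^{\pm1}$, $f\in\mG$.

By continuity, almost surely the conditional law of $f_{n+1}$ satisfies~\eqref{eq:UE} for all $(x,W)$ simultaneously. Our constants will not depend on the particular sequence $(f_n)$. So each estimate can be applied conditionally on $\mF_j$, to the maps $f_{j+1},f_{j+2},\dots$ and to $\mF_j$-measurable initial data. We do this without further comment.

The first estimate is classical; compare~\cite{BS,DKK}.

\begin{lemma}\label{l:pairs}
There are $\alpha\in(0,1)$ and $C,\gamma_1>0$ such that for all $x\ne y$ and all $n$,
\begin{equation}\label{eq:I}
\E\dist(F_nx,F_ny)^{-\alpha}\le Ce^{-\gamma_1n}\dist(x,y)^{-\alpha}+C.
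\end{equation}
\end{lemma}
\begin{proof}
The variable $X=\log(\dist(f_1x,f_1y)/\dist(x,y))$ is bounded by $L$. If $\dist(x,y)$ is small, then $\E X\ge\lambda_0/2$, by~\eqref{eq:UE} for lines and the compactness of $\mG$. For small $\alpha$ this gives $\E e^{-\alpha X}\le e^{-\gamma_1}<1$. If $\dist(x,y)$ is not small, then $\dist(f_1x,f_1y)^{-\alpha}$ is bounded. Now iterate.
\end{proof}

\begin{prop}\label{p:energyM}
For every compact $I\subset(0,d)$ there are $\eps,\gamma_2,C>0$ such that for all $t\in I$, all probability measures $\nu$ on $M$ and all $n$,
\begin{equation}\label{eq:II}
\E\mE_t((F_n)_*\nu)\le Ce^{-\gamma_2n}\mE_t(\nu)+C.
\end{equation}
\end{prop}
\begin{proof}
In measurable orthonormal frames, the derivatives along the orbit of any point satisfy the assumptions of Theorem~\ref{t:energy}. Take $\eps=\eps_0$ from that theorem.

Fix $k$, and then a small $r_0>0$. Let $\{x_i\}$ be a maximal $r_0$-separated set. The balls $B(x_i,r_0)$ cover $M$, and the balls $B_i=B(x_i,2r_0)$ have multiplicity bounded in terms of $d$. Let $\nu^i$ be the image of $\nu|_{B_i}$ under $\exp_{x_i}^{-1}$, and let $T^i=D_{x_i}F_k$. Since $\mG$ is compact, for small $r_0$ any two points $x=\exp_{x_i}u$ and $y=\exp_{x_i}v$ of $B_i$ satisfy
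\[
\dist(x,y)\le2|u-v|,\qquad |T^i(u-v)|\le2\dist(F_kx,F_ky).
\]
The first inequality gives $\sum_iS(\nu^i,r)\le CS(\nu,2r)$ for all $r$. If $r\le e^{-Lk}r_0$, $x\in B(x_i,r_0)$ and $\dist(F_kx,F_ky)\le r$, then $y\in B_i$. So for such $r$ the second inequality gives
\[
S((F_k)_*\nu,r)\le\sum_iS(T^i_*\nu^i,2r).
\]
For larger $r$ we use $S\le1$. Integrating in $r$ and applying Theorem~\ref{t:energy}, we get
\[
\E\mE_t((F_k)_*\nu)\le C_k+C\sum_i\E\mE_t(T^i_*\nu^i)\le C_k+C'e^{-c\eps^2k}\mE_t(\nu),
\]
where $C'$ does not depend on $k$. Choose $k$ such that $C'e^{-c\eps^2k}\le\frac12$, and iterate. The last incomplete block is handled by the evident bound
\begin{equation}\label{eq:lip}
\mE_t(h_*\nu)\le\Lip(h^{-1})^{\eps t}\,\mE_t(\nu),
\end{equation}
valid for every diffeomorphism $h$.
\end{proof}

\section{Exponential mixing}\label{s:mix}

Let $\Delta\ge0$ be the Laplacian of $M$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of the real space $L^2(m)$, and put $\|\phi\|_{-s}^2=((1+\Delta)^{-s}\phi,\phi)$. For $\phi\in L^2(m)$, let $\phi_n=\phi\circ F_n^{-1}$ be the density of $(F_n)_*(\phi\,m)$.

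\begin{prop}\label{p:mix}
There are $s\in(0,1)$ and $C,\gamma_3>0$ such that for every $\phi\in L^2(m)$ with zero mean and every $n$,
\begin{equation}\label{eq:III}
\E\|\phi_n\|_{-s}\le Ce^{-\gamma_3n}\|\phi\|_{-s}.
\end{equation}
\end{prop}

The idea that expansion of covectors contracts a Sobolev norm of small negative order is taken from~\cite{DD2}, where it gives an essential spectral gap for smooth i.i.d.\ maps. We need a form of it that holds in $C^1$ and also controls low frequencies.

\begin{lemma}\label{l:transport}
There are $s\in(0,1)$, $\Lambda>1$ and $C_0$ such that for all $z>0$, all $\phi\in L^2(m)$ and all $n$,
\begin{equation}\label{eq:star}
\E\big((z+C_0+\Lambda^{-n}\Delta)^{-s}\phi_n,\phi_n\big)\le\big((z+\Delta)^{-s}\phi,\phi\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $A=D_xf_1$. Since $|\det A|=1$, we have $|A^{-T}\xi|=\Jac(A|\xi^\perp)|\xi|$. By~\eqref{eq:UE} for hyperplanes, there are $s\in(0,1)$ and $\lambda>1$ such that $\E|A^{-T}\xi|^{-2s}\le(\lambda|\xi|^2)^{-s}$ for all $x$ and all $\xi\ne0$. The reverse Minkowski inequality for the exponent $-s$ then gives
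\begin{equation}\label{eq:symbol}
\E(z+|A^{-T}\xi|^2)^{-s}\le(z+\lambda|\xi|^2)^{-s}\qquad\text{for all } z>0.
\end{equation}

We transfer this to $M$ by the Heinz inequality~\cite{Ka}. Let $X,Y$ be strictly positive self-adjoint operators in two Hilbert spaces, and let $T$ be a contraction with $\|Y^{1/2}Tu\|\le\|X^{1/2}u\|$. The inequality says that $\|Y^{s/2}Tu\|\le\|X^{s/2}u\|$. By duality,
\begin{equation}\label{eq:heinz}
(X^{-s}T^*v,T^*v)\le(Y^{-s}v,v).
\end{equation}

Fix $\omega>1$ such that $\Lambda:=\lambda/\omega^2>1$. Take finitely many smooth functions $\chi_i$ with $\sum\chi_i^2=1$, supported in small normal charts centered at points $x_i$. Let $j_i$ be the density of $m$ in the $i$-th chart. Then $\iota\phi=(\sqrt{j_i}\,\chi_i\phi)_i$ defines an isometric embedding of $L^2(m)$ into $\bigoplus_iL^2(\R^d)$, with adjoint $\iota^*u=\sum_i\chi_iu_i/\sqrt{j_i}$. Let $B$ and $B_0$ act on the $i$-th summand as the Fourier multipliers $|(D_{x_i}f_1)^{-T}\xi|^2$ and $|\xi|^2$, respectively.

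We have $\|\nabla\phi_1\|^2=\int|(D_xf_1)^{-T}\nabla\phi|^2dm$, and the derivatives of the maps from $\mG$ are equicontinuous. So if the charts are small enough, the Leibniz rule and the Cauchy--Schwarz inequality give
\[
\|B^{1/2}\iota\phi\|^2\le\omega\|\nabla\phi_1\|^2+C\|\phi\|^2,\qquad
\|\nabla\iota^*u\|^2\le\omega\|B_0^{1/2}u\|^2+C\|u\|^2.
\]
Now use in turn \eqref{eq:heinz} for the isometry $\phi_1\mapsto\iota\phi$, then~\eqref{eq:symbol}, and then \eqref{eq:heinz} for~$\iota^*$. With $z'=z+\lambda C$ we obtain
\begin{align*}
\E\big((z'+C+\omega\Delta)^{-s}\phi_1,\phi_1\big)
&\le\E\big((z'+B)^{-s}\iota\phi,\iota\phi\big)\\
&\le\big((z'+\lambda B_0)^{-s}\iota\phi,\iota\phi\big)
\le\big((z+\tfrac\lambda\omega\Delta)^{-s}\phi,\phi\big).
\end{align*}
Here $z>0$ is arbitrary. Rescaling it, we get for every $j\ge0$ and $z>0$
\[
\E\big((z+C'\Lambda^{-j-1}+\Lambda^{-j-1}\Delta)^{-s}\phi_{j+1},\phi_{j+1}\big)\le\E\big((z+\Lambda^{-j}\Delta)^{-s}\phi_j,\phi_j\big).
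\]
Iteration gives~\eqref{eq:star} with $C_0=C'/(\Lambda-1)$.
\end{proof}

The quantity $G_z(\phi)=\|\phi\|^2-((1+\Delta/z)^{-s}\phi,\phi)$ decreases to zero as $z\to\infty$. Multiplying \eqref{eq:star} by $z^s$, we obtain
\begin{equation}\label{eq:G}
G_z(\phi)\le\frac{C_0}{z}\|\phi\|^2+\E G_{z\Lambda^n}(\phi_n).
\end{equation}
For indicator functions, the left hand side is much larger than $1/z$.

\begin{lemma}\label{l:ind}
For every $b\in(0,\frac12)$, $\ \inf\{zG_z(\mathbf 1_\Omega):\,b\le m(\Omega)\le1-b\}\to\infty$ as $z\to\infty$.
\end{lemma}
\begin{proof}
Suppose that $z_kG_{z_k}(\mathbf 1_{\Omega_k})$ stays bounded while $z_k\to\infty$. The functions $x\mapsto z(1-(1+x/z)^{-s})$ are increasing, and tend to $sx$ as $z\to\infty$. Expanding in eigenfunctions of $\Delta$, we see that the sequence $\mathbf 1_{\Omega_k}$ is precompact in $L^2$, and that its limit points lie in $H^1$. An $H^1$ function with values in $\{0,1\}$ has zero gradient, so it is constant, because $M$ is connected. This contradicts the bounds on~$m(\Omega_k)$.
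\end{proof}

Let $\mathcal D$ be the set of functions with zero mean and $\|\phi\|\le1$. Let $\varrho_n$ be the supremum of $\E\|\phi_n\|_{-s}^2$ over $\phi\in\mathcal D$ and over all sequences in $\mG$ satisfying~\eqref{eq:UE}.

\begin{lemma}\label{l:soft}
One has $\varrho_n\to0$.
\end{lemma}
\begin{proof}
Suppose not. High frequencies contribute uniformly little to $\|\cdot\|_{-s}$ on $\mathcal D$. So there are an eigenfunction $e$ of $\Delta$, times $n_k\to\infty$, sequences $(f^k_n)$ and functions $\phi^k\in\mathcal D$ such that $\E(\phi^k_{n_k},e)^2\ge c>0$.

In the weak topology $\mathcal D$ is compact and metrizable, and the map $(f,\phi)\mapsto\phi\circ f^{-1}$ is continuous on $\mG\times\mathcal D$. Along a subsequence, the processes $(f^k_{n_k+j},\phi^k_{n_k+j})_{-n_k<j\le0}$ converge in finite-dimensional distributions to a process $(g_j,u_j)_{j\le0}$. It satisfies $u_j=u_{j-1}\circ g_j^{-1}$ and $\E(u_0,e)^2\ge c$. The maps $g_j$ satisfy~\eqref{eq:UE} for the filtration generated by this process. Indeed, that inequality can be tested against non-negative continuous functions of finitely many earlier coordinates.

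Put $\Omega_j=\{u_j>0\}$, so that $\Omega_j=g_j(\Omega_{j-1})$ up to a null set. The number $m(\Omega_j)$ does not depend on $j$. Since $u_0$ has zero mean and is not almost surely zero, there is $b>0$ such that this number lies in $[b,1-b]$ with probability at least $b$. Apply~\eqref{eq:G} between the times $-n$ and $0$:
\[
\E G_z(\mathbf 1_{\Omega_{-n}})\le\frac{C_0}z+\E G_{z\Lambda^n}(\mathbf 1_{\Omega_0}).
\]
The last term tends to zero as $n\to\infty$. So the infimum in Lemma~\ref{l:ind} is at most $C_0/b$ for every $z$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:mix}]
Take $z=1$ in~\eqref{eq:star}. First, this gives $\E\|\phi_n\|_{-s}^2\le C\|\phi\|_{-s}^2$ for all $n$. Next, write $\phi_n=\phi'+\phi''$, where $\phi'$ is the spectral projection of $\phi_n$ to $\{\Delta\le\Lambda^n\}$. Both parts have zero mean, and \eqref{eq:star} gives
\[
\E\|\phi'\|^2\le C\|\phi\|_{-s}^2,\qquad \E\|\phi''\|_{-s}^2\le C\Lambda^{-ns}\|\phi\|_{-s}^2.
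\]
Applying $n$ more maps to each part, we get
\[
\E\|\phi_{2n}\|_{-s}^2\le C(\varrho_n+\Lambda^{-ns})\|\phi\|_{-s}^2.
\]
By Lemma~\ref{l:soft}, the factor on the right is less than $\frac12$ for some $n$. Now iterate.
\end{proof}

\section{Equidistribution}\label{s:equi}

We now combine the estimates \eqref{eq:I}, \eqref{eq:II} and~\eqref{eq:III}. We may assume that $\gamma_3\le L$. Put $\vartheta=\gamma_3/(4L)$, and take $\eps$ and $\gamma_2$ from Proposition~\ref{p:energyM} for $I=[\alpha,d-\vartheta]$. As before, $q=1+\eps$. Fix numbers
\[
\alpha=t_0<t_1<\dots<t_J=d-\vartheta,\qquad t_{j+1}-t_j\le\frac{\gamma_2}{2L}.
\]

For $\delta\in(0,1]$, call a random probability measure $\eta$ \emph{$(t,\delta)$-regular} if
\[
\E S(\eta,r)\le Cr^{\eps t}\qquad\text{for all } r\ge\delta.
\]
The constant $C$ will grow at each of the finitely many stages below, but it never depends on $\delta$, $\nu$ or $n$. Put $n(\delta)=\lfloor\log(1/\delta)/(2L)\rfloor$. A composition of $n(\delta)$ maps has Lipschitz constant at most $\delta^{-1/2}$.

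\begin{lemma}\label{l:boot}
Let $\eta$ be $\mF_i$-measurable and $(t_j,\delta)$-regular, and let $F=f_{i+n(\delta)}\circ\dots\circ f_{i+1}$.
\begin{enumerate}
\item If $j<J$, then $F_*\eta$ is $(t_{j+1},\delta^{1/2})$-regular.
\item If $j=J$, then $\E\mW(F_*\eta,F_*m)\le C\delta^{\eps\vartheta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Partition $M$ into cells $K$ of diameter at most $\delta$ and volume at least $c\delta^d$. Let $\bar\eta=\rho\,m$ be obtained by spreading the mass of $\eta$ uniformly over each cell. Then $\eta$ and $\bar\eta$ can be coupled within distance $\delta$. So $F_*\eta$ and $F_*\bar\eta$ can be coupled within distance $\delta^{1/2}$. Note that if two measures $\eta_1,\eta_2$ can be coupled within distance $r$, then $S(\eta_1,r)\le S(\eta_2,3r)$. Also, since $\sum_K\eta(K)^q\le S(\eta,\delta)$, we have
\begin{equation}\label{eq:Lq}
\E\int\rho^q\,dm\le C\delta^{-\eps(d-t_j)}.
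\end{equation}

(1) For $r\ge\delta$ we have $\E S(\bar\eta,r)\le Cr^{\eps t_j}$. For $r\le\delta$, H\"older's inequality gives $S(\bar\eta,r)\le Cr^{\eps d}\int\rho^q\,dm$. Integrating in $r$, we obtain
\[
\E\mE_{t_{j+1}}(\bar\eta)\le C\delta^{-\eps(t_{j+1}-t_j)}\le Ce^{\gamma_2n(\delta)}.
\]
By~\eqref{eq:II}, $\E\mE_{t_{j+1}}(F_*\bar\eta)\le C$. As $S$ is monotone in $r$, this implies $\E S(F_*\bar\eta,r)\le Cr^{\eps t_{j+1}}$ for all $r$. The coupling transfers this bound to $F_*\eta$ for $r\ge\delta^{1/2}$.

(2) Let $\rho_1=\min(\rho,\delta^{-2\vartheta})$. By~\eqref{eq:Lq},
\[
\E\int(\rho-\rho_1)\,dm\le\delta^{2\eps\vartheta}\,\E\int\rho^q\,dm\le C\delta^{\eps\vartheta}.
\]
The function $\phi=\rho_1-\int\rho_1\,dm$ has zero mean, and $\|\phi\|\le\delta^{-\vartheta}$. By~\eqref{eq:III}, the expected $H^{-s}$ norm of $F_*(\phi\,m)$ is at most $Ce^{-\gamma_3n(\delta)}\delta^{-\vartheta}\le C\delta^{\vartheta}$. Modulo constants, $1$-Lipschitz functions are uniformly bounded in both $H^s$ and $L^\infty$. Hence
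\[
\E\mW(F_*\eta,F_*m)\le\delta^{1/2}+C\delta^{\eps\vartheta}+C\delta^\vartheta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Given $\nu$ and $n$, put
\[
r_n=e^{-\gamma_1n/2},\qquad \delta_0=\max\big(\beta(\nu,r_n)^{1/\alpha},\,e^{-Ln/2}\big),\qquad \delta_{j+1}=\delta_j^{1/2},
\]
and let $n_0=n-\sum_{j=0}^Jn(\delta_j)$. The sum is at most $\log(1/\delta_0)/L$, so $n_0\ge n/2$.

If $\dist(x,y)>r_n$, then \eqref{eq:I} gives $\E\dist(F_{n_0}x,F_{n_0}y)^{-\alpha}\le C$. By the Jensen and Markov inequalities, the measure $\eta=(F_{n_0})_*\nu$ satisfies
\[
\E S(\eta,r)\le\big(\E\beta(\eta,r)\big)^\eps\le\big(\beta(\nu,r_n)+Cr^\alpha\big)^\eps.
\]
So $\eta$ is $(t_0,\delta_0)$-regular. Apply the first part of Lemma~\ref{l:boot} $J$ times, and then the second part. We get
\begin{equation}\label{eq:end}
\E\mW\big((F_n)_*\nu,\,F_*m\big)\le C\delta_J^{\eps\vartheta},
\end{equation}
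where $F$ is the composition of the last $n(\delta_J)$ maps. Here $F_*m=m$.

Finally, the Cauchy--Schwarz inequality on a partition into cells of diameter $r$ shows that
\begin{equation}\label{eq:betalow}
\beta(\nu,r)\ge cr^d\qquad\text{for } r\le1.
\end{equation}
Hence $\delta_0\le C\beta(\nu,r_n)^{c}$, and \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pert}]
The proof of~\eqref{eq:end} used only the Lipschitz bound and the estimates \eqref{eq:I}, \eqref{eq:II}, \eqref{eq:III}. In the last one, $\phi_n$ is understood as the density of the image of $\phi\,m$. Let us check that each of them holds for the perturbed maps. The Lipschitz bound holds with $L+1$ in place of~$L$.

Take one of the three estimates, and choose $k$ such that its factor $Ce^{-\gamma_ik}$ is at most $\frac14$. The group $\Diff^1(M)$ is a topological group, and $\mG$ is compact. So if $\mU$ is small, any block of $k$ perturbed maps equals the unperturbed block followed by a diffeomorphism $h$ that is as $C^1$-close to the identity as we wish. Such an $h$ multiplies the quantity in question by at most $2$. For~\eqref{eq:I} this is clear, and for~\eqref{eq:II} it follows from~\eqref{eq:lip}. For~\eqref{eq:III}, note that $h_*$ preserves total mass and is adjoint to $u\mapsto u\circ h$. The latter operator has norm at most $2$ on $L^2$ and on $H^1$, hence on $H^s$.

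So each perturbed block satisfies the estimate with the factor $\frac12$, and iteration gives it for all $n$, with the rate $(\log2)/k$. These rates remain valid when $\mU$ is made smaller. We can therefore treat \eqref{eq:I} and~\eqref{eq:III} first, then choose $\vartheta$ and $I$, and then treat~\eqref{eq:II}.

Thus \eqref{eq:end} holds for the perturbed maps. By~\eqref{eq:betalow} we have $\beta(m,r_n)\le C\beta(\nu,r_n)$. So it also holds for the initial measure $m$, with the same $\delta_0$ and the same~$F$. The triangle inequality completes the proof.
\end{proof}

\section{From atoms to the volume}\label{s:atoms}

\subsection{General case: independent maps}

We use the following result.

\begin{theorem*}[Atoms Dissolving, {\cite[Theorem~1.14]{GK}}]
Let $\bK$ be a compact set of laws on the homeomorphisms of a compact metric space. Suppose that no finite set has a deterministic image under any $\mu\in\bK$. Then $\Max(\mu_n*\dots*\mu_1*\nu)\to0$, uniformly in $\nu$ and in $\mu_1,\mu_2,\dots\in\bK$.
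\end{theorem*}

\begin{proof}[Proof of Theorem~\ref{t:atoms}]
By independence, $\nu_{k+n}=\E(f_{k+n}\circ\dots\circ f_{k+1})_*\nu_k$. So \eqref{eq:annealed} follows from Theorem~\ref{t:main} and the convexity of $\mW$. As $r\to0$, the number $\beta(\nu_k,r)$ decreases to the sum of the squared weights of the atoms of $\nu_k$, which is at most $\Max(\nu_k)$. Hence
\[
\limsup_{n\to\infty}\mW(\nu_n,m)\le C\,\Max(\nu_k)^c\qquad\text{for every } k.
\]
Conversely, if $\nu_n\to m$, then $\Max(\nu_n)\to0$, because $M$ is compact and $m$ has no atoms.

For the second part, fix $\delta>0$. By the Atoms Dissolving Theorem, there is $k$ such that all possible measures $\nu_k$ satisfy $\Max(\nu_k)<\delta$. These measures form a compact set. It is covered by the open sets $\{\beta(\cdot,r)<\delta\}$, which increase as $r$ decreases, so one of them contains it. Now \eqref{eq:annealed} gives $\mW(\nu_{k+n},m)\le C\delta^c$ as soon as $e^{-cn}\le r$.
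\end{proof}

\subsection{Stationary case: infinite orbits}

\begin{proof}[Proof of Corollary~\ref{c:iid}]
For the claim on a finite invariant set, apply \eqref{eq:main} to its uniform measure and let $n\to\infty$. For the first claim, we must show that the non-increasing sequence $\Max(\nu_n)$ tends to zero, where $\nu_n=\mu^{*n}*\delta_x$.

As in~\cite{GK}, we consider the vectors $v_n\in\ell^2(M)$ given by $v_n(y)=\nu_n(\{y\})$. They satisfy $v_{n+1}=\Pi v_n$, where $(\Pi v)(y)=\E v(f_1^{-1}y)$. The operator $\Pi$ is a contraction of $\ell^2(M)$, and
\begin{equation}\label{eq:var}
\E\|v\circ F_k^{-1}-\Pi^kv\|^2=\|v\|^2-\|\Pi^kv\|^2.
\end{equation}
By the mean ergodic theorem, the Ces\`aro averages of $v_n$ converge to a vector $v$ with $\Pi v=v$. Suppose that $v\ne0$. By~\eqref{eq:var}, the finite set where $v$ is maximal is invariant. It does not contain $x$, so all the $v_n$ vanish on it, which is absurd. Thus $v=0$.

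Now suppose that $\Max(\nu_n)\ge b>0$ for all $n$. Choose points $x_n$ with $v_n(x_n)\ge b$, and let $Y_n=\{v_n\ge b/2\}$, so that $|Y_n|\le2/b$. The norms $\|v_n\|$ converge. So by~\eqref{eq:var}, for all large $n$ and all $k$,
\[
\Prob\big(x_{n+k}\notin F_k(Y_n)\big)\le\frac4{b^2}\big(\|v_n\|^2-\|v_{n+k}\|^2\big)\le\frac14.
\]
Since $v=0$, each point belongs to $Y_n$ only for a set of indices of density zero. So for every $l$ there are large indices $n_1,\dots,n_l$ for which the sets $Y_{n_i}$ are pairwise disjoint. By~\eqref{eq:I} there is $r>0$, independent of $l$, such that for all large $k$ and all $i\ne j$,
\[
\Prob\big(\dist(F_k(Y_{n_i}),F_k(Y_{n_j}))\le r\big)\le\frac14.
\]
For each pair $i\neq j$, with positive probability none of the three exceptional events occurs. It follows that the $l$ deterministic points $x_{n_i+k}$ are $r$-separated. For large $l$ this is impossible.
\end{proof}

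\subsection{Algebraic case: tori and homogeneous spaces}

\begin{proof}[Proof of Corollary~\ref{c:hom}]
We first check the expansion condition. Let $\widehat G=\SL(d,\R)$ in case~(1), and $\widehat G=G$ in case~(2). In a suitable orthonormal frame, the derivatives are given by an irreducible representation of $\widehat G$, namely the standard or the adjoint one. Split its exterior powers into irreducible summands. No proper subspace $W$ is invariant. So, by compactness, the unit multivector of $W$ has a component of norm at least $c>0$ in some non-trivial summand.

In such a summand, $G_\mu$ acts with determinant one. By Zariski density, this action is unbounded and preserves no finite union of proper subspaces. By Furstenberg's lemma~\cite{Fu}, it preserves no probability measure on the projective space. An object with a deterministic image is $G_\mu$-invariant, so there are no such unions or measures with a deterministic image. These are the hypotheses of \cite[Theorems~1.1 and~1.3, Remark~1.4]{GK}. These results give $\lambda>0$ such that the product of $n$ steps expands any given vector by at least $e^{\lambda n}$, with probability tending to one, uniformly in the vector and in the sequence of laws. Since the steps are bounded, \eqref{eq:UE} follows for large~$N$.

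In case~(2), a finite set with a deterministic image would be invariant under a dense subgroup of $G$, which is impossible. So the second part of Theorem~\ref{t:atoms} applies.

In case~(1), choose a $\Q$-linear map $\pi:\R\to\Q$ that vanishes on $\Q$ but not on all the coordinates of $x$. Applied to each coordinate, it gives an $\SL(d,\Z)$-equivariant map $\pi:\T^d\to\Q^d$ with $\pi(x)\ne0$. If the random product $T_n$ sends $x$ to $y$, then $T_n\pi(x)=\pi(y)$. By the Atoms Dissolving Theorem on the projective space, the probability of this event tends to zero uniformly in $y$. So the first part of Theorem~\ref{t:atoms} applies.
\end{proof}

\appendix
\section{}\label{a:ex}

In both examples, $A_1,A_2,\dots\in\SL(2,\Z)$ are i.i.d., with a finitely supported law $\mu$ for which $G_\mu$ is Zariski dense. The first example shows that the intermediate dimensions cannot be removed from the expansion condition.

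\begin{example}\label{ex:diag}
Let $f_n(x,y)=(A_nx,A_ny)$ on $\T^2\times\T^2$. Every vector and every covector is expanded on average, so \eqref{eq:UE} holds for lines and for hyperplanes. However, the Haar measure of the diagonal is invariant and has no atoms.
\end{example}

The second example shows that, without stationarity, an infinite orbit need not equidistribute. So the criterion of Theorem~\ref{t:atoms} cannot be replaced by that of Corollary~\ref{c:iid}.

\begin{example}
Let $y_0,y_1,\dots$ be a dense sequence in $\T^2$, and put $f_n(x)=A_n(x-y_{n-1})+y_n$. These maps are independent and satisfy the assumptions of Theorem~\ref{t:main}. The orbit of $y_0$ is dense, but the law of $F_n(y_0)$ is the Dirac mass at $y_n$ for every~$n$.
\end{example}

\end{document}
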